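# A Short Proof of Global Convergence for Over-parameterized Gradient Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent on a large mixture of particles, such as the hidden layer of a wide neural network, is described by a Wasserstein gradient flow. A theorem of Chizat and Bach states that, for homogeneous models and suitably spread initializations, this flow can only converge to a global minimizer. We give one short proof of both versions of the theorem under their original assumptions, including non-smooth regularizers and unbounded parameter domains. It rests on two facts: no open set of positions is ever left without particles, whereas a region where the limiting first variation is uniformly negative would be emptied in finite time. The proof uses no topological degree, no analysis of stationary points, and none of the hypotheses added in later treatments.

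## 1 Introduction

Fitting a mixture of parameterized features to data leads to a convex problem over the finite nonnegative measures on a domain $\Omega\subset\mathbb R^d$:

$$
F^*=\inf_{\mu\in\mathcal M_+(\Omega)}F(\mu),\qquad F(\mu)=R\Big(\int\Phi\,d\mu\Big)+\int V\,d\mu. \tag{1}
$$

The features $\Phi(u)$ lie in a Hilbert space, $R$ is a smooth convex loss and $V$ is a regularizer. In practice one runs a non-convex gradient descent on the locations of $m$ particles. Chizat and Bach [6, Thms. 3.3 and 3.5] showed that if the limiting dynamics as $m\to\infty$ converges, and its initial support has a separation property, then its limit solves (1). They treat two structures:

- *2-homogeneous models*, which scale like ReLU networks;
- *partially 1-homogeneous models*, in which a weight multiplies a bounded feature, as in sigmoid networks and sparse deconvolution.

Our aim is to prove these two statements together, in full, by an elementary argument.

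### 1.1 Review of previous proofs

**The original proof.** The argument of [6, App. C] runs separately for the two structures, through thirteen lemmas and propositions. Its central idea, which we keep, is that a regular sublevel set of the first variation traps particles and makes their weights grow. Much of the work goes into showing that the trap contains some mass. Separation is propagated by topological degree, after a compactification if the domain is unbounded. In the partially homogeneous case, a particle whose weight has the wrong sign is then followed along a ridge by integrating its trajectory. Further arguments rule out cancellation between signed masses and establish stationarity of the limit.

**Special 2-homogeneous models.** Bach and Chizat [3], adapting [5], give a short proof for smooth 2-homogeneous models, where the flow on the sphere consists of diffeomorphisms and so preserves full support. Wojtowytsch [12] treats ReLU networks assuming only that the first variation converges. We borrow this hypothesis from him, along with the use of energy dissipation to exclude fast growth and of the second moment to identify the limiting value. Neither proof covers a non-smooth $V$ or the partially homogeneous case.

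**Bounded features.** The closest recent work is by Petit, Poon and Peyré [9], who also study models outside our scope. They observe that the gradient can decay along an unbounded level set, which affects the proof of [6, Prop. C.4]. They repair that step under a new assumption on gradients weighted by $|\theta|$. Their convergence theorem takes $V=0$ and an initialization with full support in all variables, which avoids the problem of wrong signs but excludes the initializations of [6].

**Propagation of the support.** Pham and Nguyen [10] prove and exploit the fact that first-layer weights keep full support, under a different convergence hypothesis. When the flow is invertible, separation can be propagated by pulling paths back, as remarked in [6] and done in [7]. We use both ideas.

### 1.2 Organization of the paper and summary of contributions

Section 2 describes the flow through its trajectories and Section 3 states the theorem. The proofs are in the appendices, and use no result of [6]. The simplification comes from three observations.

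- *Separation need not be propagated.* It is enough that every open set of positions carries mass. This survives approximation by invertible flows, so degree theory and compactification disappear (Lemma B.1).
- *Weights of the wrong sign are removed by waiting.* The trapping estimate, read backward in time, shows that after a fixed delay none is left over the negative region. This replaces the ridge analysis (Lemma B.3).
- *Unbounded domains only require a projection onto a ball.* Composing the first variation with this projection removes its radial derivative from the calculation. The boundary condition of [6] is therefore sufficient as stated, without the weighted assumption of [9] (Lemma B.2).

For smooth 2-homogeneous models our argument is close to those of [3, 12]. The gain is that the general theorem now follows by the same few steps.

**Notation.** We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for the Hilbert norm, and $\|\cdot\|_{C^1}$ for the larger of the sup norms of a function and of its gradient. Gradients on spheres are tangential. The space $\mathcal P_2(\Omega)$ of probability measures with finite second moment carries the Wasserstein distance $W_2$. We set $F(\mu)=\infty$ unless $\Phi$ and $V$ are $\mu$-integrable.

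A function is *semiconvex* if adding some $\lambda|\cdot|^2$ makes it convex. We write $\xi\in\partial V(u)$ if $V(z)\ge V(u)+\xi\cdot(z-u)+o(|z-u|)$ as $z\to u$ in $\Omega$. A set *separates* $A$ from $B$ if it meets every continuous path in $\Omega$ from $A$ to $B$.

A number $c$ is a *regular value* of $g$ if $g^{-1}(c)$, possibly empty, lies in an open set where $g$ is differentiable with nonzero gradient. We say that $g$ is *of Sard type* if its regular values are dense in $\mathbb R$. This holds whenever they are dense in the range of $g$, which is the condition used in [6].

## 2 Gradient flows and many-particle limit

### 2.1 Main problem and assumptions

We merge Assumptions 3.2 and 3.4 of [6], with $k$ denoting the degree of homogeneity. In both cases a particle $u$ has a *weight* $w$ and a *position* $\theta\in\Theta$.

**Assumptions 2.1.** Let $\mathcal F$ be a separable Hilbert space, $\Phi:\Omega\to\mathcal F$ and $V:\Omega\to\mathbb R_+$.

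1. *(Loss)* $R:\mathcal F\to\mathbb R_+$ is convex and differentiable. Its gradient $R'$ is Lipschitz on bounded sets and bounded on sublevel sets.
2. *(Homogeneity)* One of the following holds.
   - $k=2$: $\Omega=\mathbb R^d$ with $d\ge2$, the map $\Phi$ has a locally Lipschitz differential, $V$ is semiconvex, and both are positively 2-homogeneous. We write $u=w\theta$ with $w=|u|$ and $\theta\in\Theta=\mathbb S^{d-1}$ (the origin has no position). The restrictions of $\Phi,V$ to $\Theta$ are called $\phi,\tilde V$.
   - $k=1$: $\Omega=\mathbb R\times\Theta$, $\Phi(w,\theta)=w\phi(\theta)$ and $V(w,\theta)=|w|\tilde V(\theta)$, where $\phi$ and $\tilde V$ are bounded and have Lipschitz differentials.
3. *(Regular values)* For every $f\in\mathcal F$, the function $g_f:=\langle f,\phi\rangle+\tilde V$ on $\Theta$ is of Sard type.
4. *(Boundary, for $k=1$)* One of the following holds.
   - (a) $\Theta=\mathbb R^{d-1}$ and, for every $f$, the functions $g_f^r:\sigma\mapsto g_f(r\sigma)$ converge in $C^1(\mathbb S^{d-2})$, as $r\to\infty$, to a function of Sard type.
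   - (b) $\Theta$ is the closure of a bounded open convex subset of $\mathbb R^{d-1}$, and $\nabla g_f(\theta)\cdot n=0$ for every $f$, every $\theta\in\partial\Theta$ and every outer normal $n$ at $\theta$.

In (b) it is equivalent to consider only points with a unique normal direction, since limits of such normals generate all normal cones [11, Thm. 25.6]. We put $Q_r=\{u\in\Omega:|w|\le r\}$.

### 2.2 Wasserstein gradient flow and its trajectories

For a curve of measures $(\mu_t)_{t\ge0}$, define

$$
p_t=R'\Big(\int\Phi\,d\mu_t\Big),\qquad F'(\mu_t)(u)=\langle p_t,\Phi(u)\rangle+V(u)=|w|^k g_{\pm p_t}(\theta).
$$

Here $\pm$ is the sign of $w$. A *Wasserstein gradient flow* is a locally absolutely continuous curve in $\mathcal P_2(\Omega)$ that solves $\partial_t\mu_t+\operatorname{div}(v_t\mu_t)=0$ in distributions on $]0,\infty[\times\mathbb R^d$. The velocity must satisfy $v_t\in-\partial F'(\mu_t)$ a.e. for $\mu_t\,dt$, and be integrable on bounded time intervals.

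A *particle gradient flow* is a family of locally absolutely continuous curves $u_1,\dots,u_m$ with $\dot u_i\in-\partial F'(\mu_{m,t})(u_i)$ a.e., where $\mu_{m,t}=\frac1m\sum_i\delta_{u_i(t)}$. This is the subgradient flow of the $m$-particle objective, with time scaled by $m$. Our statements concern any given flows, so no existence theory is needed.

**Proposition 2.2 (Trajectories).** *Let $(\mu_t)$ be a Wasserstein gradient flow, or the empirical measure of a particle gradient flow, started in some $Q_{r_0}$. There is a random locally Lipschitz curve $(u_t)_{t\ge0}$ such that $u_t$ has law $\mu_t$ and $\dot u_t\in-\partial F'(\mu_t)(u_t)$ for a.e. $t$. On bounded time intervals, $|w_t|$ and $|\dot u_t|$ have deterministic bounds. Moreover,*

$$
F(\mu_0)-F(\mu_T)=\mathbb E\int_0^T|\dot u_t|^2\,dt. \tag{2}
$$

*For a.e. $t$ such that $w_t\neq0$,*

$$
\frac{d}{dt}|w_t|=-k|w_t|^{k-1}g_{\pm p_t}(\theta_t),\qquad \dot\theta_t=-|w_t|^{2-k}\,\nabla g_{\pm p_t}(\theta_t), \tag{3}
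$$

*where the second equation is asserted when $\tilde V$ is differentiable at $\theta_t$. If $k=1$, then for a.e. $t$, whatever the value of $w_t$,*

$$
\dot w_t\ge-g_{p_t}(\theta_t). \tag{4}
$$

### 2.3 Many-particle limit

**Proposition 2.3.** *Consider a Wasserstein gradient flow $(\mu_t)$ and particle gradient flows $(\mu_{m,t})$, all started in one set $Q_{r_0}$. If $\mu_{m,0}\to\mu_0$ in $W_2$, then $\mu_{m,t}\to\mu_t$ in $W_2$ and $F(\mu_{m,t})\to F(\mu_t)$ for every $t$.*

Both propositions are routine, and are proved in Appendix A.

## 3 Convergence to global minimizers

### 3.1 General idea

Suppose that $p_t\to p$. The main task is to show that $g_p\ge0$. By (3), particles with positive weight move down a small perturbation of $g_p$, so at late times they cannot climb appreciably.

Consider the open set $U=\{g_p<-3\eta\}$, with $\eta>0$. A particle found over $U$ at a late time with nonnegative weight sees its weight grow at a steady rate forever. This takes infinite energy and is excluded by (2). A particle found there with negative weight has had its weight rising steadily in the past, so it came from far below. This is excluded because weights are bounded at any fixed time. Hence $U$ eventually carries no mass. But the separation property forces every nonempty open set to carry mass at all times, so $U$ is empty.

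### 3.2 The 2-homogeneous and partially 1-homogeneous cases

**Theorem 3.1.** *Under Assumptions 2.1, let $(\mu_t)$ be a Wasserstein gradient flow. Assume that the support of $\mu_0$ lies in some $Q_{r_0}$ and separates $\{w=r_a\}$ from $\{w=r_b\}$, where $r_a<r_b$, and $r_a>0$ if $k=2$. If $p_t$ converges in $\mathcal F$, then:*

1. *$F(\mu_t)\to F^*$;*
2. *for particle gradient flows started in $Q_{r_0}$ with $\mu_{m,0}\to\mu_0$ in $W_2$,*
$$\lim_{m,t\to\infty}F(\mu_{m,t})=F^*,$$
*jointly and in either order.*

*In particular, if $\mu_t\to\mu_\infty$ in $W_2$, both conclusions hold and $\mu_\infty$ minimizes $F$ over $\mathcal M_+(\Omega)$.*

Taking $k=2$ and $r_0=r_b$ gives [6, Thm. 3.3], since weak and $W_2$ convergence agree for probability measures on a ball. Taking $k=1$ and $-r_a=r_b=r_0$ gives [6, Thm. 3.5]. The stronger forms in [6, App. C.4], where only a projection of $\mu_t$ converges, also follow (Appendix B.5).

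## 4 Conclusion

The global convergence theorem reduces to a statement about one trajectory in a slowly varying landscape, together with the fact that positions keep full support. The regular values and the condition at infinity enter only in Lemma B.2, and the separation property only in Lemma B.1. As in the earlier proofs, convergence is a hypothesis and no rate is obtained.

---

# Supplementary material

Appendix A contains the finite-time estimates. Appendix B proves Theorem 3.1.

## A Trajectories and many-particle limit

### A.1 Introductory facts

The differentials of $\phi$ and, for $k=1$, of $\tilde V$ are bounded. On $\mathbb R^{d-1}$ this follows from Taylor's formula with a unit increment, and otherwise from compactness. Hence

$$
\|g_f-g_{\tilde f}\|_{C^1}\le C\|f-\tilde f\|. \tag{5}
$$

By homogeneity, $\Phi$, $d\Phi$ and $V$ are bounded and Lipschitz on each $Q_r$, and

$$\|\Phi(u)-\Phi(z)\|+|V(u)-V(z)|\le C(1+|u|+|z|)\,|u-z|.$$

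By the Cauchy–Schwarz inequality, $\mu\mapsto\int\Phi\,d\mu$ and $F$ are therefore continuous for $W_2$.

**Smoothing.** Put $V^0=V$. For $0<\delta\le1$ and $k=2$, let $V^\delta$ be the convolution of $V$ with a smooth probability density supported in $B(0,\delta)$. For $k=1$, let

$$
V^\delta(w,\theta)=\sqrt{w^2+\delta^2}\;\tilde V(\theta)=\max_{a^2+b^2\le1}(aw+b\delta)\tilde V(\theta).
$$

For $\delta>0$, the gradient $\nabla V^\delta$ is locally Lipschitz. On each $Q_r$ we have $|V^\delta-V|\le C\delta$, and $V^\delta+\lambda|\cdot|^2$ is convex, with $C$ and $\lambda$ independent of $\delta\in[0,1]$. For $k=1$, the last claim holds because the functions in the maximum have uniformly Lipschitz gradients on $Q_r$.

**Trajectories.** Given a continuous path $q:[0,T]\to\mathcal F$, a *$(q,\delta)$-trajectory* is an absolutely continuous curve in $\Omega$ such that

$$-\dot u_t\in d\Phi_{u_t}^*\,q_t+\partial V^\delta(u_t)\quad\text{for a.e. }t.$$

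If $k=2$, homogeneity gives $|\dot u_t|\le C(|u_t|+\delta)$, with $C$ depending on $\sup\|q_t\|$. Thus

$$
e^{-Ct}(|u_0|+\delta)\le|u_t|+\delta\le e^{Ct}(|u_0|+\delta). \tag{6}
$$

If $k=1$, the two components of the inclusion give

$$
|\dot w_t+\langle q_t,\phi(\theta_t)\rangle|\le\tilde V(\theta_t),\qquad
-\dot\theta_t=w_t\nabla\langle q_t,\phi\rangle(\theta_t)+\sqrt{w_t^2+\delta^2}\;\nabla\tilde V(\theta_t). \tag{7}
$$

In case (b), the last expression could a priori contain an additional outer normal vector $n$. However, $n\cdot\dot\theta_t=0$ because $s\mapsto n\cdot\theta_s$ is maximal at $s=t$, and both gradients are orthogonal to $n$ by the boundary condition. So $n=0$. From (7) we get $|\dot w_t|\le C$ and $|\dot\theta_t|\le C(1+|w_t|)$.

In both cases, trajectories started in $Q_{r_0}$ stay in some $Q_r$ and have bounded speed on $[0,T]$. The bounds depend on $r_0$, $T$ and $\sup\|q_t\|$, but not on $\delta$.

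**Comparison.** Let $u$ be a $(q,0)$-trajectory and $z$ a $(\tilde q,\delta)$-trajectory, both staying in $Q_r$. For $\xi\in\partial V(u_t)$ and $\zeta\in\partial V^\delta(z_t)$, adding the two semiconvexity inequalities gives

$$
(\xi-\zeta)\cdot(u_t-z_t)\ge-2\lambda|u_t-z_t|^2-2\sup_{Q_r}|V-V^\delta|.
$$

Since $d\Phi$ is bounded and Lipschitz on $Q_r$, we obtain for a.e. $t$

$$
\frac{d}{dt}|u_t-z_t|^2\le C\big(|u_t-z_t|^2+\|q_t-\tilde q_t\|^2+\delta\big), \tag{8}
$$

where $C$ depends on $r$ and $\sup\|q_t\|$, but not on $\delta$.

### A.2 Proof of Proposition 2.2

We use the superposition principle ([1, Thm. 3.4]; see also [2, Thm. 8.2.1]):

> Let a weakly continuous curve $(\mu_t)_{t\in[0,T]}$ of probability measures on $\mathbb R^d$ solve the continuity equation with a Borel field $v$ such that $\int_0^T\!\int|v_t|\,d\mu_t\,dt<\infty$. Then there is a random absolutely continuous curve with $u_t\sim\mu_t$ for all $t$ and $\dot u_t=v_t(u_t)$ for a.e. $t$.

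Apply it on the intervals $[j,j+1]$ and concatenate. For a particle flow, simply pick a particle uniformly at random. The path $(p_t)$ is continuous, and by Fubini's theorem the curve is almost surely a $((p_t),0)$-trajectory. Section A.1 gives the deterministic bounds.

Let $\xi_t=-\dot u_t-d\Phi_{u_t}^*p_t\in\partial V(u_t)$. At a.e. time both $u$ and $V\circ u$ are differentiable, and the subgradient inequality, used on both sides of $t$, yields $\frac{d}{dt}V(u_t)=\xi_t\cdot\dot u_t$. Also $\frac{d}{dt}R(\mathbb E\Phi(u_t))=\mathbb E\langle p_t,d\Phi_{u_t}\dot u_t\rangle$. Integrating and adding gives (2).

For $k=1$, the function $F'(\mu_t)$ is differentiable where $w\ne0$, which together with (7) gives (3). Inequality (4) is contained in (7).

For $k=2$, restriction to the ray through $u\ne0$ shows that every $\xi\in\partial F'(\mu_t)(u)$ satisfies $\xi\cdot\theta=2wg_{p_t}(\theta)$. If $\tilde V$ is differentiable at $\theta$, the tangential part of $\xi$ is $w\nabla g_{p_t}(\theta)$. Since $\dot u=\dot w\,\theta+w\,\dot\theta$, this is (3). ∎

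### A.3 Proof of Proposition 2.3

This is Dobrushin's coupling argument [8]. Realize the random trajectories $u_t\sim\mu_t$ and $z_t\sim\mu_{m,t}$ on one probability space, with optimally coupled initial points. Let $D_t=\mathbb E|u_t-z_t|^2$ and $p_{m,t}=R'(\mathbb E\Phi(z_t))$.

By (2), $R(\mathbb E\Phi(z_t))\le\sup_mF(\mu_{m,0})<\infty$, so $p_{m,t}$ is bounded uniformly in $m$ and $t$. On $[0,T]$, all trajectories therefore stay in one $Q_r$, and so $\|p_t-p_{m,t}\|^2\le CD_t$. Now (8) with $\delta=0$ and Grönwall's lemma give

$$W_2^2(\mu_{m,T},\mu_T)\le D_T\le e^{CT}\,W_2^2(\mu_{m,0},\mu_0).$$

The continuity of $F$ gives the last claim. ∎

## B Convergence to global minimizers

Throughout, $(\mu_t)$ is as in Theorem 3.1 and $(u_t)$ is its random trajectory.

### B.1 Every open set of positions carries mass

**Lemma B.1.** *For every $T\ge0$ and every nonempty relatively open $U\subset\Theta$, we have $\mathbb P(\theta_T\in U)>0$.*

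*Proof.* Fix $\theta^*\in U$. Let $L$ be the line $\mathbb R\times\{\theta^*\}$ if $k=1$, and the closed ray $\mathbb R_+\theta^*$ if $k=2$.

For $\delta>0$, consider the ODE

$$\dot z=b_t(z):=-d\Phi_z^*\,p_t-\nabla V^\delta(z).$$

Its field is locally Lipschitz, and the speed bounds of Section A.1 exclude blow-up in either direction of time. In case (b), extend the field to $\mathbb R^d$ as $b_t\circ\pi$, where $\pi$ is the projection onto $\Omega$. Then $\frac{d}{dt}\operatorname{dist}(z,\Omega)^2=2(z-\pi z)\cdot b_t(\pi z)=0$, so $\Omega$ is invariant in both directions. In every case, the time-$T$ map $Y$ is thus a homeomorphism of $\Omega$. By (8) and Grönwall's lemma,

$$
|u_T-Y(u_0)|\le C\sqrt\delta\quad\text{almost surely.}
$$

Along the continuous curve $Y^{-1}(L)$, the weight runs from $-\infty$ to $+\infty$ if $k=1$, by (7). If $k=2$, it runs from at most $e^{CT}\delta$ to $+\infty$, by (6). For small $\delta$, this curve therefore contains an arc in $\{r_a\le w\le r_b\}$ joining $\{w=r_a\}$ to $\{w=r_b\}$. By separation, the arc contains a point $z$ of the support of $\mu_0$.

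With positive probability, $u_0$ is so close to $z$ that $|Y(u_0)-Y(z)|\le\sqrt\delta$. Then $u_T$ lies within $(C+1)\sqrt\delta$ of $Y(z)\in L$. If $k=2$, we also have $|Y(z)|\ge e^{-CT}r_a-\delta$, by (6). For $\delta$ small enough, this forces $\theta_T\in U$. ∎

### B.2 Perturbed descent cannot climb

**Lemma B.2.** *Let $f\in\mathcal F$ and $a<b$. There is $\epsilon>0$ with the following property. Let $\theta:[s_0,s_1]\to\Theta$ be Lipschitz and satisfy*

$$\dot\theta_t=-\alpha_t\nabla g_{f_t}(\theta_t),\qquad\alpha_t\ge0,\qquad\|f_t-f\|\le\epsilon,$$

*at a.e. time when $\tilde V$ is differentiable at $\theta_t$. If $g_f(\theta_{s_0})\le a$, then $g_f(\theta_{s_1})<b$.*

*Proof.* Write $g=g_f$. All intervals below have positive length. We use the fact that a Lipschitz function of time cannot cross an interval $I$ upward if its derivative is nonpositive at a.e. time when its value is in $I$.

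*Compact $\Theta$.* Choose a regular value $c\in\,]a,b[$, and an open set $O\supset g^{-1}(c)$ on which $\nabla g$ exists and is nonzero. The gradient is continuous on $O$; for $k=2$ this follows from semiconvexity [11, Thm. 25.5]. The compact set $g(\Theta\setminus O)$ misses $c$, hence also a compact interval $I\subset\,]a,b[$ around $c$. On the compact set $g^{-1}(I)\subset O$, the norm $|\nabla g|$ has a positive lower bound. By (5), for small $\epsilon$,

$$
\frac{d}{dt}g(\theta_t)=-\alpha_t\,\nabla g(\theta_t)\cdot\nabla g_{f_t}(\theta_t)\le0\quad\text{for a.e. $t$ with }g(\theta_t)\in I. \tag{9}
$$

So $g(\theta_t)$ cannot cross $I$ upward.

*The case $\Theta=\mathbb R^{d-1}$.* Let $\bar g$ be the limit of $g_f^r$. The same compactness argument on $\mathbb S^{d-2}$ gives $\beta>0$ and a compact interval $J\subset\,]a,b[$, of length $3\kappa$, such that $|\nabla\bar g|\ge\beta$ on $\bar g^{-1}(J)$.

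The bounded linear maps $\tilde f\mapsto g^r_{\tilde f}-g^r_0\in C^1(\mathbb S^{d-2})$, for $r\ge1$, are pointwise bounded by (5) and assumption (a). By the Banach–Steinhaus theorem they are uniformly bounded. We can thus fix $\rho\geq1$ and $\epsilon>0$ such that

$$
\|g^r_{\tilde f}-\bar g\|_{C^1}\le\min(\kappa/2,\ \beta/3)\qquad\text{for }r\ge\rho,\quad\|\tilde f-f\|\le\epsilon. \tag{10}
$$

Let $h$ be the composition of $g$ with the projection onto the closed ball of radius $\rho$. It is Lipschitz, and $|h-g|\le\kappa$ by (10). If $g(\theta_t)$ went from at most $a$ to at least $b$, then $h(\theta_t)$ would cross the middle third of $J$ upward.

Apply the compact case to $g$ on this ball, decreasing $\epsilon$ if needed. It gives an interval $I$ in the middle third of $J$ such that (9) holds at times when $|\theta_t|\le\rho$. It remains to check that $\frac{d}{dt}h(\theta_t)\le0$ for a.e. $t$ with $h(\theta_t)\in I$.

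- At times when $|\theta_t|\le\rho$, the Lipschitz functions $h(\theta_t)$ and $g(\theta_t)$ coincide. Their derivatives therefore coincide at almost all such times, and (9) applies.
- At times when $\theta_t=r\sigma$ with $r>\rho$ and $|\sigma|=1$, we have $h(\theta_t)=g^\rho_f(\sigma)$ and $\dot\sigma=-\alpha_tr^{-2}\nabla g^r_{f_t}(\sigma)$. Hence
$$\frac{d}{dt}h(\theta_t)=-\alpha_t\,r^{-2}\;\nabla g_f^\rho(\sigma)\cdot\nabla g^r_{f_t}(\sigma).$$
By (10), $\bar g(\sigma)\in J$, so $|\nabla\bar g(\sigma)|\ge\beta$. Both gradients above are within $\beta/3$ of $\nabla\bar g(\sigma)$, so their scalar product is positive. ∎

### B.3 Negative regions are emptied in finite time

**Lemma B.3.** *Suppose that $p_t\to p$. Let $\eta>0$ and $U=\{g_p<-3\eta\}$. There is a time $t_1$ such that $\mathbb P(\theta_{t_1}\in U)=0$.*

Step (i) below is the trapping argument of [6]. The proof of [6, Prop. C.4] also notes that negative weights rise over a negative region. Step (iii) turns this into an exclusion by applying Lemma B.2 to $g_{-p}$, the landscape that those particles descend.

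*Proof.* Take $\epsilon$ for which Lemma B.2 holds with both $(f,a,b)=(p,-3\eta,-2\eta)$ and $(f,a,b)=(-p,2\eta,3\eta)$. Choose $t_0$ such that, for all $t\ge t_0$ and both signs,

$$\|p_t-p\|\le\epsilon,\qquad\sup_\Theta|g_{\pm p_t}-g_{\pm p}|\le\eta.$$

Let $r>0$ be a deterministic bound for $|w_{t_0}|$, and set $t_1=t_0+r/\eta$. By (2) and $F\ge0$, almost every trajectory has finite energy $\int_0^\infty|\dot u_t|^2dt$. Fix such a trajectory. We exclude $\theta_{t_1}\in U$ according to the sign of the weight. Only step (i) is needed when $k=2$.

*(i) Positive weight.* Suppose that $\theta_s\in U$ and $w_s>0$ at some time $s\ge t_0$. As long as the weight stays positive, (3) and Lemma B.2 give $g_p(\theta_t)<-2\eta$, hence $\dot w_t\ge k\eta\,w_t^{k-1}$. So the weight increases and stays positive forever. Then $|\dot u_t|\ge k\eta\,w_s^{k-1}>0$ for a.e. $t\ge s$, which contradicts finite energy.

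*(ii) Zero weight.* Suppose that $\theta_{t_1}\in U$ and $w_{t_1}=0$. For a short time the position remains in $U$, where $\dot w_t\ge2\eta$ by (4). This leads to case (i).

*(iii) Negative weight.* Suppose that $\theta_{t_1}\in U$ and $w_{t_1}<0$. Since $\tilde V\ge0$,

$$g_{-p}(\theta_{t_1})=2\tilde V(\theta_{t_1})-g_p(\theta_{t_1})>3\eta.$$

Let $s\geq t_0$ be minimal such that $w<0$ on $]s,t_1]$. By (3) and Lemma B.2, $g_{-p}(\theta_t)>2\eta$ throughout this interval, since otherwise it could not have reached $3\eta$ at time $t_1$. Thus $\frac{d}{dt}|w_t|\le-\eta$ there, and

$$|w_s|\ge|w_{t_1}|+\eta(t_1-s).$$

In particular $w_s\ne0$, so $s=t_0$. But then $|w_{t_0}|>r$, a contradiction. ∎

### B.4 Proof of Theorem 3.1

Let $p=\lim p_t$. By Lemmas B.1 and B.3, the open set $\{g_p<-3\eta\}$ is empty for every $\eta>0$, so $g_p\ge0$. If $k=1$, the substitution $(w,\phi)\mapsto(-w,-\phi)$ preserves the hypotheses and gives $g_{-p}\ge0$ as well. In both cases,

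$$\langle p,\Phi\rangle+V\ge0\quad\text{on }\Omega.$$

Let $\nu\in\mathcal M_+(\Omega)$ with $F(\nu)<\infty$. By convexity of $R$,

$$
F(\mu_t)-F(\nu)\le\int F'(\mu_t)\,d\mu_t-\int F'(\mu_t)\,d\nu .
$$

The second integral tends to $\int(\langle p,\Phi\rangle+V)\,d\nu\ge0$. For the first, (3) gives $\frac{d}{dt}w_t^2=-2kF'(\mu_t)(u_t)$, an identity that also holds when $w_t=0$. Therefore

$$
2k\int_0^T\!\!\int F'(\mu_t)\,d\mu_t\,dt=\mathbb Ew_0^2-\mathbb Ew_T^2\le r_0^2\qquad\text{for all }T,
$$

and so $\liminf_{t\to\infty}\int F'(\mu_t)\,d\mu_t\le0$. Since $F(\mu_t)$ is nonincreasing, its limit is at most $F(\nu)$. This proves the first claim.

For the particle flows, (2) gives $F^*\le F(\mu_{m,t})\le F(\mu_{m,T})$ whenever $t\ge T$. By Proposition 2.3,

$$\limsup_{m,t\to\infty}F(\mu_{m,t})\le F(\mu_T),$$

and letting $T\to\infty$ gives the joint limit. The limit in $t$ alone exists by monotonicity, and the limit in $m$ alone by Proposition 2.3. Both iterated limits therefore equal the joint one.

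Finally, if $\mu_t\to\mu_\infty$ in $W_2$, the continuity properties of Section A.1 show that $p_t$ converges and that $F(\mu_\infty)=\lim F(\mu_t)=F^*$. ∎

### B.5 Remark on projected measures

Define measures $\nu_t$ on $\Theta$ by $\int\psi\,d\nu_t=\int w^k\psi(\theta)\,d\mu_t$, so that $\int\phi\,d\nu_t=\int\Phi\,d\mu_t$. In [6, App. C.4] it is only assumed that $\nu_t$ converges to some $\nu$ against bounded continuous functions. This case is also covered.

Along any sequence of times tending to infinity, the $\nu_t$ are then bounded in total variation and uniformly tight, by Prokhorov's theorem for signed measures [4, Thm. 8.6.2]. The functions $\langle f,\phi\rangle$ with $\|f\|\le1$ are uniformly bounded and uniformly Lipschitz, so the Arzelà–Ascoli theorem gives $\int\phi\,d\nu_t\to\int\phi\,d\nu$ in norm. Hence $p_t$ converges and Theorem 3.1 applies.

Moreover $\int\tilde V\,d|\nu_t|\le\int V\,d\mu_t$, and the left side is weakly lower semicontinuous in $\nu_t$. Thus

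$$R\Big(\int\phi\,d\nu\Big)+\int\tilde V\,d|\nu|\le F^*.$$

The left side is the value of $F$ at the measure that places $\nu_+$ at weight $1$ and $\nu_-$ at weight $-1$, with $\nu_-=0$ if $k=2$. That measure is therefore a global minimizer.
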